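# Low-dimensional convex sets are learnable with near-optimal noise tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that convex sets depending on $k$ directions of a $d$-dimensional Gaussian can be learned under nasty noise of rate $\eta$, to error $O(\sqrt k\,\eta)+\varepsilon$, in time $\mathrm{poly}(d)\cdot(k/\varepsilon)^{O(k)}$. A statistical query lower bound shows that the factor $\sqrt k$ is necessary, up to polylogarithmic factors, when the exponent of $d$ is a constant. Even for intersections of $k$ halfspaces with only the labels corrupted, the best previous error in this regime was $k\cdot\tilde O(\eta)+\varepsilon$, in time exponential in $1/\varepsilon$. For intersections of halfspaces we also give a proper learner.

## 1 Introduction

Convex sets are among the oldest concept classes in learning theory. They include halfspaces, intersections of halfspaces, and ellipsoids. Learning an arbitrary convex set takes a number of samples superpolynomial in the dimension, even under the Gaussian distribution [KOS08]. Much attention has therefore gone to convex sets in $\mathbb R^d$ that depend on only $k\ll d$ unknown directions.

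Vempala [Vem10] showed that this class can be learned from clean Gaussian examples in *fixed-degree polynomial time*, meaning $d^{O(1)}\cdot F(k,\varepsilon)$ with an absolute constant in the exponent. We ask how much adversarial noise such an algorithm can withstand.

**Prior work on noise tolerance.** Diakonikolas, Kane, and Stewart [DKS18] learned intersections of $k$ halfspaces under nasty noise of rate $\eta$ to error $\mathrm{poly}(k)\cdot\tilde O(\eta^{1/11})+\varepsilon$, in time $\mathrm{poly}(d)\cdot(1/\varepsilon)^{\mathrm{poly}(k)}$. Diakonikolas, Iakovidis, Kane, and Zarifis [DIKZ25] improved the error to $k\cdot\tilde O(\eta)+\varepsilon$. Their algorithm handles label noise only and takes time $\mathrm{poly}(d)\cdot2^{\mathrm{poly}(k/\varepsilon)}$. In the other direction, a result of Hsu, Sanford, Servedio, and Vlatakis-Gkaragkounis [HSSV22] implies that fixed-degree statistical query (SQ) algorithms must lose a factor of $\Omega(k^{0.49})$.

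These results leave the right power of $k$ open. The two algorithms also do not cover general convex sets.

### 1.1 Our contributions

We show that the right power is $\sqrt k$. Our upper bound holds for every convex set and allows corruptions of both features and labels.

**Theorem 1.1** (Learning convex sets with nasty noise; see Theorem 3.1 for formal version). *Convex sets that depend on $k$ directions can be learned under $N(0,I_d)$ with $\eta$-nasty noise, to error $O(\sqrt k\,\eta)+\varepsilon$, in time $\mathrm{poly}(d)\cdot(k/\varepsilon)^{O(k)}$.*

For fixed $k$, the time is polynomial in $d/\varepsilon$ and the error is $O(\eta)+\varepsilon$. The exponent of $1/\varepsilon$ must grow linearly in $k$ even without noise, since convex sets in $\mathbb R^k$ have metric entropy $(1/\varepsilon)^{\Omega(k)}$ as $\varepsilon\to0$ [Dud74].

**Optimality of Theorem 1.1.** A short argument sharpens the lower bound of [HSSV22] so that it matches.

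**Theorem 1.2** (Near-matching lower bound; see Theorem 4.1 for formal version). *Suppose an SQ algorithm learns intersections of $k$ halfspaces with label noise to error $\alpha(k)\eta+\varepsilon$. If its query count and inverse tolerance are at most $d^{\,b}F(k,\varepsilon)$ for a positive integer $b$, then $\alpha(k)\ge\sqrt k/O(\log k)^{4b}$.*

**Proper learning.** The learner of [DKS18] outputs an intersection of $k$ halfspaces. We can keep this property.

**Theorem 1.3** (Properly learning intersections of halfspaces; see Theorem 5.3 for formal version). *Intersections of $k$ halfspaces can be learned properly with $\eta$-nasty noise, to error $O(\sqrt k\,\eta)+\varepsilon$, in time $\mathrm{poly}(d)\cdot(k/\varepsilon)^{O(k^2)}$.*

**Techniques.** We write the Gaussian as a mixture of narrower Gaussians, called *cells*, and repeatedly halve their variance in one direction. Call the mass of a cell's minority label its *impurity*. If the corruption in a cell is small compared with its impurity divided by $\sqrt k$, we find a direction with *constant* correlation with the relevant subspace. Each such direction shrinks a $k\times k$ determinant by a constant factor. Hence $O(k\log(k/\varepsilon))$ rounds suffice, and the cost is singly exponential in the number of rounds.

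Several ingredients come from earlier work.

- Comparing local corruption with local impurity, and then averaging, is the argument of Blanc, Lange, Malik, and Tan [BLMT22] for decision trees, which extends [KM96]. We use it in Lemmas 2.3 and 3.4.
- Alternating between conditioning and moment estimation is the method of [DIKZ25].
- Localization and spectral outlier removal appear in [ABL17, DKS18], and our cells are a discrete form of stochastic localization [Eld13].
- The dilation and inradius argument in Lemma 3.2 follows [DS21, DNS22].

Appendix A covers further related work.

## 2 Preliminaries

**Notation.** We write $\gamma=N(0,I_d)$, $\|\cdot\|_j$ for the $L^j(\gamma)$ norm, $\mathbb B$ for the unit ball, and $\Pi_U$ for orthogonal projection onto $U$. The symbols $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide absolute constants. For a signed measure $P$, we let $P[g]=\int g\,dP$ and write $\|P\|$ for its total variation norm. Let $\mathcal Q$ be the set of polynomials $q$ of degree at most two with $\|q\|_2\le1$, and let $\Lambda(P)=\max_{q\in\mathcal Q}P[q^2]$.

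**Convex concepts.** For $k\le d$, the class $\mathcal C_k$ consists of the functions $f(x)=\mathbf 1[Wx\in K]$, where $W\in\mathbb R^{k\times d}$ has orthonormal rows and $K\subseteq\mathbb R^k$ is closed and convex. The impurity of $f$ is $m(f)=\min\{\gamma[f],1-\gamma[f]\}$.

**Fact 2.1** (Convex sets). *Let $K\subseteq\mathbb R^d$ be convex with $0<\gamma(K)<1$. Let $m=m(\mathbf 1_K)$, and let $\gamma_K$ be $\gamma$ conditioned on $K$.*

(a) [BL76] *Every polynomial $q$ satisfies $\mathrm{Var}_{\gamma_K}[q]\le\gamma_K[|\nabla q|^2]$.*

(b) [BL76, Caf00] *The marginal of $\gamma_K$ along a unit vector is the law of $\psi(G)$, where $G\sim N(0,1)$ and $\psi$ is nondecreasing and 1-Lipschitz.*

(c) [Bor75] *$\liminf_{s\downarrow0}(\gamma(K+s\mathbb B)-\gamma(K))/s\gtrsim m\sqrt{\ln(1/m)}$.*

(d) [Bal93] *For any convex $K$, the points within distance $s$ of $\partial K$ have measure at most $8d^{1/4}s$.*

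**Fact 2.2** (Gaussian analysis; see [O'D14, Ver18]).

(a) *A polynomial of degree at most $D$ satisfies $\|q\|_4\le3^{D/2}\|q\|_2$ and $\|q\|_2\le e^D\|q\|_1$. For $\varrho\in[0,1]$, two $\varrho$-correlated standard Gaussians both fall in a set of measure $a$ with probability at most $a^{2/(1+\varrho)}$.*

(b) *For symmetric $B$ and $j\ge2$, we have $\|\langle B,I-ww^\top\rangle\|_j\lesssim\sqrt j\,\|B\|_F+j\|B\|_{\rm op}$.*

(c) *Let $F_j\in(\mathbb R^k)^{\otimes j}$ be the normalized Hermite coefficient tensors of a square-integrable $F:\mathbb R^k\to\mathbb R$. If $X,X'$ are jointly Gaussian, each standard, with $\mathbb E[XX'^\top]=C$, then $\mathbb E[F(X)F(X')]=\sum_j\langle F_j,C^{\otimes j}F_j\rangle$.*

### 2.1 Learning with nasty noise

In the nasty noise model [BEK02], a clean sample $(x_i,f(x_i))_{i\le n}$ is drawn with $x_i\sim\gamma$. An adversary inspects it and replaces up to $\eta n$ examples. The learner sees only the result. The error of a hypothesis $h$ is $\gamma[h\ne f]$. Up to sampling error in $\eta$, agnostic learning is the special case in which only labels change.

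### 2.2 Gaussian cells

Fix $\varepsilon\in(0,1/2]$ and set
$$\xi=\frac{\varepsilon}{\sqrt k},\qquad \rho=\Big(\frac{\varepsilon}{27k}\Big)^6,\qquad T=\lceil64(k\ln(2/\rho)+5)\rceil .$$
A matrix $A\in\mathbb R^{d\times d}$ has *level* $t\le T$ if $\Sigma=AA^\top$ satisfies
$$\Sigma\preceq I,\qquad\det\Sigma=2^{-t},\qquad\operatorname{rank}(I-\Sigma)\le t.$$

We can then generate $x\sim\gamma$ as $x=z+Aw$, where $z\sim N(0,I-\Sigma)$ and $w\sim\gamma$ are independent. We call $z$ a *cell*. The target inside the cell is $f_z(w)=f(z+Aw)$, and the *average impurity* is $\bar m(A)=\mathbb E_z[m(f_z)]$.

Let $\ell_z$ be the density of $N(z,\Sigma)$ with respect to $\gamma$. From the clean sample, form the measure $P_z$ on pairs $(w,y)$ that places mass $\ell_z(x_i)/n$ at $(A^{-1}(x_i-z),f(x_i))$. Form $Q_z$ in the same way from the corrupted sample. Call $z$ *tame* if $z^\top(I-\Sigma)^+z\le7T$, where $^+$ denotes the pseudoinverse.

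**Lemma 2.3** (Corruption averages out). *For every $A$ of level at most $T$, we have $\mathbb E_z\|P_z-Q_z\|\le2\eta$. A random cell is tame with probability at least $1-\varepsilon$, and tame cells have $\sup_x\ell_z(x)\le e^{4T}$.*

*Proof.* The cells average to $\gamma$, so $\mathbb E_z\ell_z(x)=1$ for every $x$. Replacing $x_i$ by $\hat x_i$ contributes at most $(\ell_z(x_i)+\ell_z(\hat x_i))/n$ to $\|P_z-Q_z\|$. This proves the first claim.

For $0<s<1$ we have $\max_x\{x^2-(x-z)^2/s\}=z^2/(1-s)$. Diagonalizing $\Sigma$ therefore gives $\sup\ell_z=2^{t/2}e^{\chi/2}$, where $\chi=z^\top(I-\Sigma)^+z$. This is at most $e^{4T}$ for tame cells. Since $\chi$ is chi-squared with at most $T$ degrees of freedom, $\Pr[\chi>7T]\le2^{T/2}e^{-7T/4}\le\varepsilon$. ∎

**Definition 2.4** (Faithful measures). A measure $P$ on $\mathbb R^d\times\{0,1\}$ is *$\delta$-faithful to $f$* if, for all $q\in\mathcal Q$, $s\ge0$, and $b\in\{0,1\}$,
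$$\big|P[(q^2-s)_+\mathbf 1_{y=b}]-\gamma[(q^2-s)_+\mathbf 1_{f=b}]\big|\le\delta .$$

Taking $s=0$ and polarizing gives $|P[q\mathbf 1_{y=b}]-\gamma[q\mathbf 1_{f=b}]|\le\delta\|q\|_2$ for every $q$ of degree at most two. The next lemma is proved in Appendix B.

**Lemma 2.5** (Clean samples are faithful). *For a suitable $n=\mathrm{poly}(d)\cdot(k/\varepsilon)^{O(k)}$, the following holds with probability $0.99$. For every $A$ of level at most $T$ and every tame $z$, the measure $P_z$ is $\xi$-faithful to $f_z$.*

### 2.3 The algorithm

Below, $c$ is the constant from Lemma 3.3. If a step leaves $u$ undefined, any unit vector is used.

> **Filter**$(Q,\delta)$. Among measures $0\le R\le Q$ with $\|Q-R\|\le\delta$, return one that minimizes $\Lambda(R)$ to within $\delta$.
>
> **Direction**$(Q,\delta)$. For a measure $R$, write $\hat a=R[yw]$ and $\hat M=R[y(I-ww^\top)]$. Take one of two branches, each with probability $1/2$.
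>
> - (i) Let $R=\mathrm{Filter}(Q|_{y=1},\delta)$. Return a unit eigenvector of $\hat a\hat a^\top+\hat M^2$, chosen with probability proportional to its eigenvalue.
> - (ii) Let $R=\mathrm{Filter}(Q,\delta)$. Take the $k$ eigenpairs $(\lambda_i,u_i)$ of $\hat M$ with largest $|\lambda_i|$. Return $u_i$ with probability proportional to $|\lambda_i|$.
>
> **Learn.**
>
> 1. Set $A=I$ and repeat $T$ times:
>    - Draw $\lceil1/\varepsilon\rceil$ independent cells. Accept each with probability $\hat m_z$, where $\hat m_z=\min\{Q_z[y],Q_z[1-y],1\}$ if $z$ is tame and $\hat m_z=0$ otherwise.
>    - For the first accepted cell, set $\delta_z=c\hat m_z/(2\sqrt k)$ and $u=\mathrm{Direction}(Q_z,\delta_z)$.
>    - Replace $A$ by $A(I-\tfrac12uu^\top)^{1/2}$.
> 2. Draw $\zeta\sim N(0,\Sigma-\Sigma^2)$ once, and let $z(x)=(I-\Sigma)x+\zeta$.
> 3. Return $h(x)=\mathbf 1\big[Q_{z(x)}[y]\ge Q_{z(x)}[1-y]\big]$.

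Each round subtracts $\frac12(Au)(Au)^\top$ from $\Sigma$ and halves its determinant, so it raises the level by one.

## 3 Proof of Theorem 1.1: Convex sets are learnable with error $O(\sqrt k\,\eta)+\varepsilon$

**Theorem 3.1** (Formal version of Theorem 1.1). *Let $f\in\mathcal C_k$ and $\kappa=\sqrt k\,\eta+\varepsilon$. Given an $\eta$-corrupted sample of the size in Lemma 2.5, Learn runs in time $\mathrm{poly}(d)\cdot(k/\varepsilon)^{O(k)}$ and, with probability $0.9$, returns $h$ with error $O(\kappa)$. It does not need to know $\eta$, and $h$ depends on only $T=O(k\log(k/\varepsilon))$ directions.*

Rescaling $\varepsilon$ gives Theorem 1.1. We first show that every convex set has one of two kinds of signal in its first two moments. They correspond to the two branches of Direction.

Let $f=\mathbf 1_K$, where $K\subseteq\mathbb R^d$ is closed and convex, and suppose $f$ depends only on $\Pi_Uw$ with $\dim U\le k$. Assume $m=m(f)>0$, and define
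$$p=\gamma[f],\quad a=\gamma[fw],\quad M=\gamma[f(I-ww^\top)],\quad\sigma=\frac{\sqrt{|a|^2+\|M\|_F^2}}p .$$
Note that $a\in U$ and $M=\Pi_UM\Pi_U$.

**Lemma 3.2** (Two kinds of signal). *With $L_0=\ln(k/m)$, at least one of the following holds:*
$$\text{(i)}\ \ \sigma\gtrsim k^{-1/4},\qquad\qquad\text{(ii)}\ \ \operatorname{tr}M\gtrsim m\big(\sqrt{L_0}+L_0/\sqrt k\big).$$

*Proof.* Let $r$ be the largest radius with $r\mathbb B\subseteq K$, or $r=0$ if $0\notin K$. Then $K\subseteq\{w:\langle v,w\rangle\le r\}$ for some unit vector $v$.

Write the marginal of $\gamma_K$ along $v$ as $X=\psi(G)$, using Fact 2.1(b). Both $X$ and $G-X$ are nondecreasing in $G$, so their covariance is nonnegative. Thus $\mathrm{Var}[G-X]\le1-\mathrm{Var}[X]$. Since $X\le r$,
$$e^{-r^2}\lesssim\Pr[G\ge r+1]\le\mathbb E(G-X)^2\le1-\mathbb EX^2+2(\mathbb EX)^2\le\sigma+2\sigma^2 .$$
If $r^2\le\frac14\ln(ek)$, this gives (i).

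Now assume $r^2>\frac14\ln(ek)$, and put $\lambda=\ln(1/m)\ge\ln2$. Convexity gives $(1+s)K\supseteq K+sr\mathbb B$. A change of variables and Fact 2.1(c) then give
$$\operatorname{tr}M=\gamma[f(d-|w|^2)]=\frac{d}{ds}\gamma((1+s)K)\Big|_{s=0}\gtrsim m\,r\sqrt\lambda .$$

We claim that $\lambda\lesssim kr^2$. If $p>1/2$, then $m\ge\Pr[G>r]\gtrsim e^{-r^2}$, which suffices. If $p\le1/2$, then $m\ge\Pr[|G|\le1/(2\sqrt k)]^k$ because $r\ge1/2$. In that case $\lambda\lesssim k\ln(ek)\lesssim kr^2$.

Since $L_0=\lambda+\ln k$, both $\sqrt{L_0}$ and $L_0/\sqrt k$ are $O(r\sqrt\lambda)$. This gives (ii). ∎

Next we show that either signal survives corruption of order $m/\sqrt k$.

**Lemma 3.3** (Finding a relevant direction). *There is an absolute constant $0<c\le e^{-2}$ with the following property. Let $f$ and $U$ be as above, and let $0<\delta\le cm/\sqrt k$. If $P$ is $\delta$-faithful to $f$ and $\|P-Q\|\le\delta$, then $u=\mathrm{Direction}(Q,\delta)$ satisfies $\mathbb E|\Pi_Uu|^2\ge1/4$.*

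*Proof.* It suffices to show that the branch matching Lemma 3.2 has $\mathbb E|\Pi_{U^\perp}u|^2\le1/2$.

Let $P'=P|_{y=1}$ in branch (i) and $P'=P$ in branch (ii). The minimum of $P'$ and the input to Filter is feasible. Hence $\Lambda(R)\le\Lambda(P')+\delta$. Also $\|R-P'\|\le2\delta$.

Let $R-P'=N^+-N^-$ be the Jordan decomposition, so that $N^+\le R$ and $N^-\le P'$. By faithfulness and Cauchy–Schwarz, every quadratic $q$ satisfies
$$|R[yq]-\gamma[fq]|\le\delta\|q\|_2+\sqrt{2\delta\,(N^+[q^2]+N^-[q^2])}.\tag{1}$$

*Case (i).* Write $q\in\mathcal Q$ as $q_0+\langle v,w\rangle+\langle B,I-ww^\top\rangle$ with $B$ symmetric, so $q_0^2+|v|^2+2\|B\|_F^2\le1$. Then $|\gamma_K[q]|\le1+\sigma$. Since $\|\gamma_K[ww^\top]\|_{\rm op}\le1+\sigma$, Fact 2.1(a) gives
$$\mathrm{Var}_{\gamma_K}[q]\le2|v|^2+8\|B\|_F^2(1+\sigma)\le4(1+\sigma).$$
Thus $\gamma[fq^2]\le5p(1+\sigma)^2$. As $\delta\le p$, both $\Lambda(P')$ and $\Lambda(R)$ are at most $7p(1+\sigma)^2$. So the right side of (1) is at most $7\sqrt{\delta p}\,(1+\sigma)$ on $\mathcal Q$.

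Taking $q_0=0$ and $(v,B)$ proportional to $(\hat a-a,\hat M-M)$ yields
$$\omega:=\sqrt{|\hat a-a|^2+\|\hat M-M\|_F^2}\le10\sqrt{\delta p}\,(1+\sigma)\le10\sqrt c\,k^{-1/4}p(1+\sigma).$$
Since $\sigma\gtrsim k^{-1/4}$, a small enough $c$ ensures $\omega\le p\sigma/10$. Using $\Pi_{U^\perp}a=0$ and $\Pi_{U^\perp}M=0$, we get
$$\mathbb E|\Pi_{U^\perp}u|^2=\frac{|\Pi_{U^\perp}\hat a|^2+\|\Pi_{U^\perp}\hat M\|_F^2}{|\hat a|^2+\|\hat M\|_F^2}\le\frac{\omega^2}{(p\sigma-\omega)^2}<\frac12 .$$

*Case (ii).* Let $B$ be symmetric with $\|B\|_{\rm op}\le1$ and $\|B\|_F\le\sqrt k$. Put $q=\langle B,I-ww^\top\rangle$ and $L=\ln(1/\delta)\ge2$. By Fact 2.2(b), there is a $\theta\lesssim\sqrt{kL}+L$, independent of $B$, with $\|q\|_L\le\theta/e$. Therefore $\|q\|_2\le\theta$ and
$$\gamma[(q^2-\theta^2)_+]\le\theta^2\gamma[|q/\theta|^L]\le\delta\theta^2.$$

Faithfulness gives $\Lambda(R)\le1+3\delta$ and $P[q^2]\ge(1-2\delta)\|q\|_2^2$. It follows that
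$$N^-[q^2]\le2\delta\theta^2+P[(q^2-\theta^2)_+]\le5\delta\theta^2,$$
$$N^+[q^2]=R[q^2]-P[q^2]+N^-[q^2]\le10\delta\theta^2 .$$
Substituting in (1),
$$|\langle\hat M-M,B\rangle|\le\nu:=7\delta\theta.\tag{2}$$
By symmetrizing, (2) also holds for nonsymmetric $B$ with the same norm bounds.

The quantity $\delta(\sqrt{kL}+L)$ increases with $\delta$ on $(0,e^{-2}]$. At $\delta=cm/\sqrt k$ we have $L\le3\ln(1/c)L_0$. Lemma 3.2(ii) therefore gives $\nu\lesssim c\ln(1/c)\operatorname{tr}M$, and a small enough $c$ ensures $\nu\le\frac13\operatorname{tr}M$.

Applying (2) with $B=\Pi_U$,
$$\sum_{i\le k}|\lambda_i|\ge\langle\hat M,\Pi_U\rangle\ge\operatorname{tr}M-\nu\ge2\nu.$$
Let $J=\sum_{i\le k}\operatorname{sign}(\lambda_i)u_iu_i^\top$. Applying (2) with $B=\Pi_{U^\perp}J$,
$$\sum_{i\le k}|\lambda_i|\,|\Pi_{U^\perp}u_i|^2=\operatorname{tr}(J\Pi_{U^\perp}\hat M)=\operatorname{tr}(J\Pi_{U^\perp}(\hat M-M))\le\nu .$$
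Dividing gives $\mathbb E|\Pi_{U^\perp}u|^2\le1/2$. ∎

We return to the target $f(x)=\mathbf 1[Wx\in K]$, and condition on the event of Lemma 2.5. Given $A$, let $U$ be the span of the right singular vectors of $WA$ whose singular values are at least $\sqrt\rho$. These are the relevant directions in which the cells are not yet thin.

**Lemma 3.4** (Progress in one round). *If $\bar m(A)\ge11\kappa/c$, then the vector $u$ chosen in the next round satisfies $\mathbb E|\Pi_Uu|^2\ge1/16$.*

*Proof.* Let $\tilde f_z(w)=f(z+A\Pi_Uw)$. This is the indicator of a closed convex set, and it depends only on $\Pi_Uw$. Put $\beta_z=\gamma[f_z\ne\tilde f_z]$.

The two functions test membership in $K$ at points that differ by $WA\Pi_{U^\perp}w$. This vector has expected squared length at most $k\rho$. If the functions disagree, then either its length exceeds $\rho^{1/3}$, or $Wx\sim N(0,I_k)$ is within $\rho^{1/3}$ of $\partial K$. Markov's inequality and Fact 2.1(d) in dimension $k$ give $\mathbb E_z\beta_z\le9k\rho^{1/3}$.

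Define
$$\Delta_z=\|P_z-Q_z\|+\xi+9\sqrt{\beta_z}.$$
By Lemma 2.3 and our choice of parameters,
$$\mathbb E_z\Delta_z\le2\eta+\xi+27\sqrt k\,\rho^{1/6}=2\kappa/\sqrt k .$$

For $q\in\mathcal Q$, Fact 2.2(a) gives $\gamma[q^2\mathbf 1_{f_z\ne\tilde f_z}]\le9\sqrt{\beta_z}$. So for tame $z$, the measure $P_z$ is $\Delta_z$-faithful to $\tilde f_z$. Moreover, $\hat m_z$ is within $\Delta_z$ of both $m(f_z)$ and $m(\tilde f_z)$.

Call $z$ *good* if it is tame and $\Delta_z\le\delta_z$. A good cell has $m(\tilde f_z)\ge\hat m_z/2$, and hence $\delta_z\le c\,m(\tilde f_z)/\sqrt k$. Thus Lemma 3.3 applies to $\tilde f_z$. We also have
$$\mathbb E_z[\hat m_z\mathbf 1_{z\text{ not good}}]\le\frac{2\sqrt k}c\,\mathbb E_z\Delta_z\le\frac{4\kappa}c,\qquad\mathbb E_z\hat m_z\ge\bar m(A)-\mathbb E_z\Delta_z-\varepsilon\ge\frac{8\kappa}c\ge\varepsilon .$$

So some cell is accepted with probability at least $1/2$. Conditioned on this, the first accepted cell has density proportional to $\hat m_z$ relative to a random cell, and it is good with probability at least $1/2$. Lemma 3.3 supplies the remaining factor of $1/4$. ∎

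*Proof of Theorem 3.1.* Let $A_t$ be the matrix after $t$ rounds, and define
$$\Gamma_t=WA_tA_t^\top W^\top,\qquad\Psi_t=\det(\Gamma_t+\rho I)\in[\rho^k,2^k].$$
A round subtracts $\frac12(WA_tu)(WA_tu)^\top$ from $\Gamma_t$. By the matrix determinant lemma,
$$\frac{\Psi_{t+1}}{\Psi_t}=1-\tfrac12(WA_tu)^\top(\Gamma_t+\rho I)^{-1}(WA_tu)\le1-\tfrac14|\Pi_Uu|^2 .$$
The inequality holds because $s^2/(s^2+\rho)\ge1/2$ for each singular value $s\ge\sqrt\rho$.

Each cell at level $t$ is a mixture of cells at level $t+1$. Since $\min\{p,1-p\}$ is concave, $\bar m(A_t)$ is nonincreasing. So the events $\mathcal E_t=\{\bar m(A_t)\ge11\kappa/c\}$ are decreasing, and Lemma 3.4 gives
$$\mathbb E[\Psi_{t+1}\mathbf 1_{\mathcal E_{t+1}}]\le\tfrac{63}{64}\,\mathbb E[\Psi_t\mathbf 1_{\mathcal E_t}].$$
Consequently,
$$\Pr[\bar m(A_T)\ge11\kappa/c]\le(2/\rho)^ke^{-T/64}\le0.01.\tag{3}$$

Fix $A=A_T$ with $\bar m(A)<11\kappa/c$. For independent $x\sim\gamma$ and $\zeta$, both the covariance of $z(x)$ and its cross-covariance with $x$ equal $I-\Sigma$. So $(z(x),x)$ is distributed as a random cell together with a point drawn from it.

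If $Q_z$ selects the minority label in a tame cell, then the two label probabilities there differ by at most $\|P_z-Q_z\|+2\xi$. Hence
$$\mathbb E_\zeta\,\gamma[h\ne f]\le\bar m(A)+2\eta+2\xi+\varepsilon=O(\kappa).$$
Markov's inequality, with failure probability $0.05$, gives the error bound. The hypothesis depends on $x$ only through $(I-\Sigma)x$, and $I-\Sigma$ has rank at most $T$. The running time is bounded in Appendix B. ∎

## 4 Proof of Theorem 1.2: Optimality of the factor $\sqrt k$

In this section labels are $\pm1$. A statistical query of tolerance $\tau$ returns $\mathbb E[\psi(x,y)]\pm\tau$ for a chosen function $\psi$ with values in $[-1,1]$.

**Theorem 4.1** (Formal version of Theorem 1.2). *Let $k\ge3$, $D\ge1$, and $d\ge Ck^2$ for a large absolute constant $C$. Set*
$$\eta=6(8\ln k)^{D/2}/\sqrt k,\qquad\tau=2d^{-(D+1)/8}.$$
*Consider the distributions with $x\sim\gamma$ on which some intersection of $k$ halfspaces errs with probability at most $\eta$. Suppose an algorithm makes $N$ queries of tolerance at least $\tau$ and, on each such distribution, achieves $\Pr[h(x)\ne y]<(1-\tau)/2$ with probability at least $1/2$. Then $N+1\ge\tau^2\,2^{\Omega(\sqrt d)}$.*

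Taking $D=8b$, $\varepsilon=1/4$, and $d\to\infty$ forces $\alpha(k)\gtrsim1/\eta$, which is Theorem 1.2.

We follow the approximate resilience method of [DFTWW15, DKPZ21, HSSV22]. The improvement comes from bounding the $L^1$ distance to polynomials directly, in place of the iterated truncation in [HSSV22]. Choose $\theta$ so that the orthant $(-\infty,\theta]^k$ has Gaussian measure $1/2$, and let $F$ be its $\pm1$ indicator.

**Lemma 4.2** (Erasing the low-degree moments). *There is a $g:\mathbb R^k\to[-1,1]$, orthogonal to all polynomials of degree at most $D$, with $\mathbb E[Fg]\ge1-2\eta$.*

*Proof.* Let $\varrho=1/\ln k$. A standard Gaussian exceeds $\theta$ with probability $1-2^{-1/k}\le1/k$. Let $s$ be the covariance of this event between two $\varrho$-correlated copies. By Fact 2.2(a), $0\le s\le k^{-2/(1+\varrho)}\le e^2/k^2$.

For $\varrho$-correlated $X,X'\in\mathbb R^k$, it follows that
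$$\mathbb E[F(X)F(X')]=4\big((2^{-2/k}+s)^k-\tfrac14\big)\le4ks\le4e^2/k .$$
By Fact 2.2(c), the part of $F$ of degree at most $D$ has norm at most $2e(\ln k)^{D/2}/\sqrt k$.

Let $q$ have degree at most $D$. If $\|q\|_1>2$, then $\|F-q\|_1\ge1$. Otherwise $\|q\|_2\le2e^D$, and
$$\|F-q\|_1\ge1-\mathbb E[Fq]\ge1-4e^{D+1}(\ln k)^{D/2}/\sqrt k\ge1-2\eta .$$
The Hahn–Banach theorem in $L^1$ now gives $g$. ∎

*Proof of Theorem 4.1.* For $W$ with orthonormal rows, draw labels with $\mathbb E[y\mid x]=g_W(x):=g(Wx)$. The intersection of halfspaces $F(Wx)$ errs with probability at most $\eta$.

For independent uniformly random $W,W'$, a union bound over two $1/4$-nets of the sphere in $\mathbb R^k$ gives
$$\Pr[\|WW'^\top\|_{\rm op}>d^{-1/4}]\le2\cdot9^{2k}e^{-\sqrt d/8}.$$
So there is a family $\mathcal W$ of size $2^{\Omega(\sqrt d)}$ in which every pair has $\|WW'^\top\|_{\rm op}\le d^{-1/4}$. By Fact 2.2(c), distinct members satisfy $|\mathbb E[g_Wg_{W'}]|\le\tau^2/4$.

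Suppose a function bounded by 1 has correlation exceeding $\tau$ in absolute value with $j$ of the $g_W$. Cauchy–Schwarz gives $j\tau\le\sqrt{j+j^2\tau^2/4}$, so $j\le2/\tau^2$.

Answer a query $\psi_0(x)+y\psi_1(x)$ with $\mathbb E\psi_0$ whenever this is valid. Fix the algorithm's randomness, and consider the run in which every answer has this form. For all but $2(N+1)/\tau^2$ members of $\mathcal W$, these answers are valid and the output satisfies $|\mathbb E[hg_W]|\le\tau$. The algorithm fails on all such members. Hence $2(N+1)/\tau^2\ge|\mathcal W|/2$. ∎

## 5 Proof of Theorem 1.3: Properly learning intersections of halfspaces

Exhaustive search over the $T$ directions found by Learn would take time quasipolynomial in $1/\varepsilon$. We avoid this by guessing each relevant direction only to the precision at which the cells resolve it.

For $0\preceq\Gamma\preceq I_k$, let $\mathcal V(\Gamma)=\Pr[\mathbf 1_K(X)\ne\mathbf 1_K(X')]$, where $X,X'$ are standard Gaussians with cross-covariance $I-\Gamma$.

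**Lemma 5.1** (Comparing noise sensitivities). *If $0\preceq\Gamma,\Gamma'\preceq I$ and $\Gamma'\preceq b\Gamma$ with $b\ge1$, then $\mathcal V(\Gamma')\le b\,\mathcal V(\Gamma)$.*

*Proof.* Fact 2.2(c), applied to $F=\mathbf 1_K$, gives
$$\mathcal V(\Gamma)=2\sum_j\langle F_j,(I-(I-\Gamma)^{\otimes j})F_j\rangle.$$
Tensor powers preserve the order of positive semidefinite matrices, so $\mathcal V(\Gamma'/b)\le\mathcal V(\Gamma)$. For $a_i\in[0,1]$, the function $s\mapsto1-\prod_i(1-sa_i)$ is concave on $[0,1]$ and vanishes at 0. Diagonalizing $\Gamma'$ therefore gives $\mathcal V(\Gamma')\le b\,\mathcal V(\Gamma'/b)$. ∎

**Lemma 5.2** (Guessing a subspace). *Given $A$ of level $T$, one can efficiently sample a subspace $E$ of dimension at most $k$ such that, for any fixed $W$, with probability at least $\frac12e^{-13kT}$,*
$$W\Pi_{E^\perp}W^\top\preceq25\,W\Sigma W^\top.$$

*Proof.* Let $V$ be the range of $I-\Sigma$. Let $Z\in\mathbb R^{d\times k}$ have independent $N(0,\Pi_V/T)$ columns, and let $E$ be the column span of $X=\Sigma^{-1/2}Z$.

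Put $Y=W^\top(W\Sigma W^\top)^{-1/2}$, so that $\Sigma^{1/2}Y$ has orthonormal columns. The matrix $\Sigma$ preserves $V$ and is the identity on $V^\perp$. Hence $\|\Pi_{V^\perp}Y\|_{\rm op}\le1$ and $\|\Sigma^{1/2}\Pi_VY\|_F\le\sqrt k$.

If $H\in V^k$ has $\|H\|_{\rm op}\le4$, then $\|\Sigma^{1/2}(\Pi_VY+H)\|_F\le5\sqrt k$. So the density of $X$ at $\Pi_VY+H$ is at least $2^{-kT/2}e^{-25kT/2}\ge e^{-13kT}$ times the density of $Z$ at $H$.

Since $\mathbb E\|Z\|_{\rm op}\le(\sqrt{\dim V}+\sqrt k)/\sqrt T\le2$, we have $\Pr[\|Z\|_{\rm op}\le4]\ge1/2$. Thus $\|X-\Pi_VY\|_{\rm op}\le4$ with the stated probability. On this event,
$$\|\Pi_{E^\perp}Y\|_{\rm op}\le\|Y-X\|_{\rm op}\le5,$$
which is equivalent to the claim. ∎

We count $\emptyset$ and $\mathbb R^d$ as halfspaces.

**Theorem 5.3** (Formal version of Theorem 1.3). *Let $f$ be an intersection of $k\le d$ halfspaces. From $\mathrm{poly}(d)\cdot(k/\varepsilon)^{O(k)}$ examples with $\eta$-nasty noise, one can compute in time $\mathrm{poly}(d)\cdot(k/\varepsilon)^{O(k^2)}$ an intersection of $k$ halfspaces that has error $O(\sqrt k\,\eta+\varepsilon)$ with probability $0.9$.*

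*Proof.* Run Step 1 of Learn. By Lemma 2.5 and (3), $\bar m(A)=O(\kappa)$ with probability $0.98$. Two independent points from the same random cell have cross-covariance $I-\Sigma$, so $\mathcal V(W\Sigma W^\top)\le2\bar m(A)$.

Sample $\lceil10e^{13kT}\rceil=(k/\varepsilon)^{O(k^2)}$ subspaces using Lemma 5.2. With probability $0.99$, one of them, $E$, satisfies its conclusion. For independent $x,x'\sim\gamma$, Lemma 5.1 then gives
$$\Pr[f(x)\ne f(\Pi_Ex+\Pi_{E^\perp}x')]=\mathcal V(W\Pi_{E^\perp}W^\top)\le50\,\bar m(A).$$
Fixing a suitable $x'$ yields an intersection of $k$ halfspaces, with normals in $E$, whose error is $O(\kappa)$.

For each sampled subspace, discretize unit normals and thresholds. This gives $(k/\varepsilon)^{O(k)}$ halfspaces that approximate every halfspace with normal in that subspace to within $\varepsilon/k$. List all their $k$-wise intersections, and return the candidate with the fewest mistakes on the corrupted sample.

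Intersections of $k$ halfspaces have VC dimension $O(dk\log(2k))$. So with probability $0.99$, the mistake rate of every such intersection is within $\eta+\varepsilon$ of its true error. The returned candidate therefore has error $O(\kappa)$. ∎

## 6 Conclusion

Convex sets depending on $k$ directions can be learned to error $\varepsilon$ in fixed-degree polynomial time under nasty noise of rate $\Omega(\varepsilon/\sqrt k)$. Already for constant $\varepsilon$, SQ algorithms in this regime can improve on that rate by at most a polylogarithmic factor, even for intersections of halfspaces with label noise.

Two questions remain. The first is to determine the polylogarithmic factor. The second is to handle log-concave distributions, where the cells no longer have the known moments that our filter relies on.

## A Other related work

**Smaller error with a growing exponent.** Polynomial regression learns our class agnostically to error $\mathrm{opt}+\varepsilon$ [KOS08]. Under contamination, [KSTV26] achieves error $\eta+\varepsilon$ in time $d^{\tilde O(\sqrt k/\varepsilon^2)}$. Proper agnostic learners for intersections of halfspaces are given in [TV26]. In these results the exponent of $d$ grows with $k$ and $1/\varepsilon$.

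**Other distributions and models.** The work [DKM26] studies robust learning of multi-index models under log-concave marginals. The work [DIKM26] uses Gaussian partitioning for reliable learning and related tasks, including for low-dimensional convex sets.

## B Sample size and running time

*Proof of Lemma 2.5.* Write $w(x)=A^{-1}(x-z)$. We must show that the empirical mean of
$$\ell_z(x)\,\big(q(w(x))^2-s\big)_+\,\mathbf 1_{f(x)=b}$$
is within $\xi$ of its expectation, uniformly in $A$, tame $z$, $q$, $s$, and $b$. By a change of variables, that expectation is $\gamma[(q^2-s)_+\mathbf 1_{f_z=b}]$.

The first factor is at most $e^{4T}$. We also have $\|A^{-1}\|_{\rm op}\le2^{T/2}$, $|z|^2\le7T$, and $q(w)^2\lesssim d+|w|^4$. So the second factor is at most $e^{O(T)}(d+|x|^4)$.

Choose $r_0=O(\sqrt{d+\ln n})$ with $\Pr[|x|>r_0]\le1/(200n)$. With probability $0.995$, no clean point has norm above $r_0$. By Cauchy–Schwarz, the region $|x|>r_0$ contributes at most $e^{O(T)}d^2/\sqrt n$ to the expectation.

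On $|x|\le r_0$, the function is the integral over $(s_1,s_2)$ of the indicator of
$$\{x:\ \ell_z(x)>s_1,\ \ |q(w(x))|>\sqrt{s+s_2},\ \ f(x)=b,\ \ |x|\le r_0\}.$$
Here $(s_1,s_2)$ ranges over a rectangle of area $e^{O(T)}(d+r_0^4)$. Each such set is a fixed Boolean combination of three quadratic threshold functions and two fixed sets. The family therefore has VC dimension $O(d^2)$. With probability $0.995$, all its empirical frequencies are accurate to $O(d/\sqrt n)$.

The total deviation is at most $e^{O(T)}d(d+\ln n)^2/\sqrt n$. Since $e^{O(T)}=(k/\varepsilon)^{O(k)}$, this is below $\xi$ for the stated $n$. ∎

**Running time.** We count arithmetic operations on real numbers. Sample points of norm above $r_0$ may first be moved to the origin. On the event above, this changes only corrupted examples. A call to Direction with $\delta_z<\xi$ may be skipped, since such a cell is not good.

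The quantity $\Lambda(R)$ is the top eigenvalue of an $O(d^2)\times O(d^2)$ matrix that is linear in the $n$ weights of $R$. So Filter is a semidefinite program whose size, coefficients, and inverse accuracy are all polynomial in $n$. Learn solves at most $T$ such programs. Its remaining steps, and each evaluation of $h$, take time $\mathrm{poly}(n)=\mathrm{poly}(d)\cdot(k/\varepsilon)^{O(k)}$.
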